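# A Sharp Mixing Threshold for Langevin Dynamics in Nonconvex Outlier-Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when Langevin dynamics on the Grassmannian mixes rapidly for the least absolute deviations energy of outlier-robust PCA. This energy is nonsmooth, and an arbitrarily small fraction of outliers can give it spurious local minima. For stable datasets whose inliers span an $r$-dimensional subspace of $\mathbb R^D$, with $D\gtrsim r\log(2r)$, we identify an explicit critical inverse temperature $\beta_\star$. From the point at which the Gibbs measure locates the subspace up to $(1-\eta)\beta_\star$, the spectral gap is bounded below by a constant that depends only on $\eta$. At $(1+\eta)\beta_\star$ it can be exponentially small in $D$. Beyond the threshold, annealing still samples the Gibbs measure in polynomial time. As an application, we find the sharp number of adversarial outliers that the Langevin sampler for the robust exponential mechanism tolerates.

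## 1 Introduction

*Outlier-robust PCA* asks for a low-dimensional subspace that explains part of a dataset whose remaining points are corrupted. A successful approach minimizes the sum of unsquared distances over the Grassmannian. Maunu, Yu and Lerman [18] showed that gradient descent on this energy, started near the true subspace, tolerates Gaussian gradient noise. They used this to obtain private algorithms. They noted that their guarantee is only local, and they posed the problem of understanding the mixing of the associated Langevin dynamics.

Mixing is a global property, and the global landscape is not benign. A small cluster of outliers creates a strict local minimum far from the true subspace. Judging by the height of the surrounding barrier, one would expect the dynamics to remain there for a time exponential in $D$.

We show that this prediction fails over a range of temperatures, and we locate the end of that range. Thermal fluctuations in the $D-r$ normal directions keep the random subspace from fitting any outlier closely. This limits the force that holds the dynamics in a spurious minimum, and the threshold is reached when that force matches the pull of the inliers.

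### 1.1 Background

Let $\mathcal X=\{x_1,\dots,x_N\}$ be a multiset of unit vectors in $\mathbb R^D$, and let $G(D,r)$ be the Grassmannian of $r$-dimensional subspaces. Write $P_L$ for the orthogonal projector onto $L$ and $Q_L=I-P_L$. The Grassmannian least absolute deviations energy is
$$H(L)=\sum_{i=1}^N\|Q_Lx_i\|. \tag{GLAD}$$
As in [18, 19], we assume $\mathcal X=\mathcal X_{\rm in}\cup\mathcal X_{\rm out}$. The inliers lie on a subspace $L_\star\in G(D,r)$, and the $N_{\rm out}$ outliers lie off it. The Gibbs measure at inverse temperature $\beta$ is
$$\mu_\beta(dL)\propto e^{-\beta H(L)}\,dL,$$
where $dL$ is the uniform measure.

### 1.2 Contributions

Our results use a *permeance* $\mathcal P$ of the inliers and an *alignment* $\mathcal A_\star\le N_{\rm out}$ of the outliers. These are defined in Section 3, together with a standing stability assumption. Set
$$\beta_\star=\frac{(D-r)\,\mathcal P}{\mathcal A_\star^2},$$
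with $\beta_\star=\infty$ if there are no outliers.

1. For $D/\mathcal P\lesssim\beta\le(1-\eta)\beta_\star$, Langevin dynamics on all of $G(D,r)$ has a spectral gap bounded below independently of $D$, $r$, $N$, $\beta$ and the dataset (Theorem 3).
2. The threshold is sharp, including its leading constant. For $\beta\ge(1+\eta)\beta_\star$, there are stable datasets with an exponentially small gap (Theorem 4).
3. In a large neighborhood of $L_\star$, the relaxation time is $O(D/(\beta\mathcal P)^2)$ for every $\beta\gtrsim D/\mathcal P$ (Theorem 2). Annealing from a uniformly random subspace therefore samples $\mu_\beta$ in polynomial time, also beyond $\beta_\star$ (Theorem 5).
4. The Langevin sampler for the $\epsilon$-private exponential mechanism tolerates asymptotically $\sqrt{2(D-r)\mathcal P/\epsilon}$ adversarial outliers and no more. The annealed sampler tolerates a constant multiple of $\mathcal P$ (Corollary 1).

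### 1.3 Review of Directly Related Work

The local landscape of (GLAD) was analyzed in [19], and stochastic descent on it in [18]. Iteratively reweighted least squares for this energy was developed in [15], and a smoothed version converges globally [14]. A sharp recovery threshold for Tyler's estimator appears in [16]. These results concern optimization and do not give spectral gaps.

Rapid mixing on manifolds at low temperature is known for smooth potentials under conditions on their critical points [4, 17]. Mixing times for spiked matrix models on the sphere are studied in [8]. For squared distances the Gibbs measure is the matrix Bingham law used in private PCA [5], and efficient samplers exist in rank one [7] and in the complex case [13]. None of these works covers (GLAD). The Bakry–Émery criterion fails for it once $\beta\mathcal P>D$, even without outliers. We know of no earlier inverse-polynomial gap bound in our regime.

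We borrow several ideas. Gaussian scale mixtures go back to [1], and drift conditions for the resulting chains were used for the Bayesian lasso in [11]. We combine a drift condition with a local Poincaré inequality as in [2]. We analyze annealing through weak Poincaré inequalities [21], as in [9]. An auxiliary lemma uses the Douglas integral [6] on circles of subspaces, and the same circles are used to study Lyapunov exponents in [3].

### 1.4 Notation

Put $n=D-r$, $P_\star=P_{L_\star}$ and $Q_\star=Q_{L_\star}$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\lambda_j$ denotes the $j$th largest eigenvalue. The Riemannian distance on $G(D,r)$ is $(\sum_j\theta_j^2)^{1/2}$, where the $\theta_j$ are the principal angles. We measure recovery by $\operatorname{dist}(L,L')=\|P_L-P_{L'}\|$, the sine of the largest angle.

Fix $\eta\in(0,1)$. Positive constants $c,C$ depend only on $\eta$ and may change from line to line. The letter $C_0$ denotes a large absolute constant.

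## 2 Langevin Algorithms for (GLAD)

### 2.1 Langevin Dynamics

Langevin dynamics is the $\mu_\beta$-reversible diffusion with generator $\Delta-\beta\langle\nabla H,\nabla\,\cdot\,\rangle$. Formally, it is the diffusion approximation of the noisy geodesic gradient descent of [18]: step size $s$ and noise variance $\sigma^2$ correspond to $\beta=2/(Ns\sigma^2)$. Its spectral gap is
$$\operatorname{gap}(\mu_\beta)=\inf_f\frac{\int\|\nabla f\|^2\,d\mu_\beta}{\operatorname{Var}_{\mu_\beta}f},$$
where $f$ ranges over nonconstant Lipschitz functions. If the initial law has density at most $M$ with respect to $dL$, then the law at time $t$ is within $\sqrt M\exp(\beta N/2-t\operatorname{gap}(\mu_\beta))$ of $\mu_\beta$ in total variation.

### 2.2 Annealed Metropolis Algorithm

For a discrete algorithm, fix $\beta_0\le\beta$ and set $h=1/(\beta N)$ and $\beta_j=\min(\beta_0+j/N,\beta)$. One step at level $j$ is as follows.

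1. Take an orthonormal basis $V\in\mathbb R^{D\times r}$ of the current subspace $L$, and draw $B\in\mathbb R^{D\times r}$ with density proportional to $(1-\|B\|_F^2)_+^2$.
2. Move to $L'=\operatorname{span}(V+hB)$ with probability $\frac12\min\{1,e^{-\beta_j(H(L')-H(L))}\}$.

The algorithm starts from a uniformly random subspace. It takes $T$ steps at each level $j=0,1,\dots$, and stops after the first level with $\beta_j=\beta$.

## 3 Theory

Section 3.1 shows that $\mu_\beta$ concentrates near $L_\star$, and Section 3.2 gives local mixing. Section 3.3 contains the main result, and Section 3.4 treats annealing. The proofs are in the supplementary material.

### 3.1 Stability and Concentration

Define
$$\mathcal P=\lambda_r\Big(\sum_{x\in\mathcal X_{\rm in}}xx^\top\Big),\qquad
\mathcal A=\sup_{L\in G(D,r)}\Big\|\sum_{x\in\mathcal X_{\rm out}\setminus L}\frac{Q_Lxx^\top}{\|Q_Lx\|}\Big\|,\qquad
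\mathcal A_\star=\Big\|\sum_{x\in\mathcal X_{\rm out}}\frac{Q_\star xx^\top Q_\star}{\|Q_\star x\|}\Big\|.$$
Up to a factor $1/N$, $\mathcal P$ is the permeance of [18]. The alignment there has an extra factor $P_L$ on the right, so it is at most $\mathcal A/N$. If $X_{\rm out}$ is the matrix of outliers, then
$$\mathcal A_\star\le\mathcal A\le\sqrt{N_{\rm out}}\,\|X_{\rm out}\|\le N_{\rm out}.$$

**Theorem 1.** Suppose $D\ge2r$ and $\mathcal P\ge8\mathcal A$. For every $t\ge C_0D/(\beta\mathcal P)$,
$$\mu_\beta\{\operatorname{dist}(L,L_\star)\ge t\}\le e^{-\beta\mathcal Pt/16}.$$

Thus a sample locates $L_\star$ once $\beta\mathcal P\gg D$. Our standing assumption is that, for a sufficiently large $C_1=C_1(\eta)$,
$$D\ge C_1r\log(2r),\qquad \mathcal P\ge C_1\mathcal A,\qquad \beta\mathcal P\ge C_1D. \tag{S}$$
It involves no general position, conditioning or distributional hypothesis.

### 3.2 Mixing Near the Underlying Subspace

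**Theorem 2.** Assume (S). There is a set $\mathcal B\supset\{L:\operatorname{dist}(L,L_\star)\le1-\eta/8\}$, independent of $\beta$, such that every Lipschitz $f$ with $\int_{\mathcal B}f\,d\mu_\beta=0$ satisfies
$$\int_{\mathcal B}f^2\,d\mu_\beta\le\frac{CD}{(\beta\mathcal P)^2}\int_{\mathcal B}\|\nabla f\|^2\,d\mu_\beta .$$

This does not follow from local convexity. In suitable coordinates the inlier energy is a cone, so it has flat directions along which the outliers can create negative curvature. The proof shows that these directions rotate too quickly for the gradient of a slow eigenfunction to follow them.

### 3.3 The Mixing Threshold

**Theorem 3 (rapid mixing).** Assume (S). If $\beta\le(1-\eta)\beta_\star$, then $\operatorname{gap}(\mu_\beta)\ge c$.

**Theorem 4 (slow mixing).** Let $D-r\ge C$, and let $p,m$ be positive integers with $p\ge Cm$. If $\beta\ge(1+\eta)(D-r)p/m^2$, then there is a dataset with $\mathcal P=p$ and $\mathcal A_\star=\mathcal A=N_{\rm out}=m$ for which
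$$\operatorname{gap}(\mu_\beta)\le C\,(p/m)^2\,e^{-c\beta m^2/p}.$$

For a fixed large ratio $p/m$ and $D\ge C_1r\log(2r)$, these datasets satisfy (S) and their gap is at most $C(p/m)^2e^{-cD}$. So the worst-case gap falls from order one to exponentially small exactly at $\beta_\star$.

For $r=1$, the example consists of $p$ copies of $e_1$ and $m$ copies of $e_2$. The line through $e_2$ is a strict local minimum of $H$ with value $p$. Every path from it to $L_\star$ reaches energy at least $\sqrt{p^2+m^2}$. At $\beta=0.9\beta_\star$, the barrier in $\beta H$ is therefore about $0.45D$, and yet Theorem 3 gives a constant gap.

The following heuristic explains the constant. In reweighted least squares, a point at distance $d$ from $L$ has weight $\beta/(2d)$. A direction held by total weight $\lambda$ fluctuates by about $\sqrt{n/(2\lambda)}$. The outliers can therefore sustain at most the weight that solves $\lambda=\frac12\beta\mathcal A_\star\sqrt{2\lambda/n}$, namely $\beta^2\mathcal A_\star^2/(2n)$. The inliers always supply weight about $\beta\mathcal P/2$ or more. The two values agree at $\beta_\star$.

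### 3.4 Annealing

**Theorem 5.** Suppose that (S) holds at $\beta_0$ and that $\beta_0\le(1-\eta)\beta_\star$. Let $\beta\ge\beta_0$ and $\zeta\in(0,1)$. If
$$T\ge CDr(\beta N)^2\big(\beta N+\log(1/\zeta)\big),$$
then the law of the output of the algorithm in Section 2.2 is within total variation distance
$$\zeta+C\,(N/\mathcal P)\,e^{-\beta_0\mathcal P/64}$$
of $\mu_\beta$. The second term is absent if $\beta=\beta_0$.

There are at most $\beta N+2$ levels, so the total number of steps is polynomial. By Theorem 1, the output approximates $L_\star$ to within $O(D/(\beta\mathcal P))$, with no data-dependent initialization.

## 4 Application: Differential Privacy

Replacing one data point changes $H$ by at most 1. Hence $\mu_{\epsilon/2}$ is the exponential mechanism [20] for (GLAD), and it is $\epsilon$-differentially private.

**Corollary 1.** Suppose $D\ge Cr\log(2r)$ and $\epsilon\mathcal P\ge CD$. Put $m_\star=\sqrt{2(D-r)\mathcal P/\epsilon}$.

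1. If $N_{\rm out}\le(1-\eta)m_\star$, then $\operatorname{gap}(\mu_{\epsilon/2})\ge c$, wherever the outliers are placed.
2. For integers $\mathcal P,m$ with $(1+\eta)m_\star\le m\le c\mathcal P$, some dataset with permeance $\mathcal P$ and $m$ outliers has $\operatorname{gap}(\mu_{\epsilon/2})\le C(\mathcal P/m)^2e^{-c\epsilon m^2/\mathcal P}$.
3. If $N_{\rm out}\le c\mathcal P$, the mechanism has error at most $CD/(\epsilon\mathcal P)$ with probability at least $1-e^{-D}$. Annealing samples it to total variation error $C(N/\mathcal P)e^{-D}$ in polynomial time.

Parts 1 and 2 are Theorems 3 and 4, since $\mathcal A_\star\le\mathcal A\le N_{\rm out}$ and $m_\star/\mathcal P$ is small. Part 3 follows from Theorems 1 and 5 with $\beta_0=C_1D/\mathcal P$.

For fixed $D$ and $\epsilon$, the mechanism thus withstands order $\mathcal P$ outliers, while order $\sqrt{\mathcal P\log\mathcal P}$ outliers can drive the gap of its Langevin sampler to zero. The samplers are shown to approximate the mechanism only on stable datasets, so the corollary is not a worst-case privacy guarantee for a finite run.

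## 5 Conclusion

For stable datasets, the worst-case mixing of Langevin dynamics for (GLAD) has a sharp transition at $\beta_\star=(D-r)\mathcal P/\mathcal A_\star^2$. Below it, spurious minima do not prevent a constant spectral gap. Above it they can, and annealing avoids them.

Several questions remain. We do not treat $\beta<C_1D/\mathcal P$, ranks beyond order $D/\log D$, or noisy inliers. Assumption (S) requires stability with a large constant. The threshold is sharp over the class of datasets, and a particular dataset may mix rapidly beyond it. Finally, our discrete algorithm uses a Metropolis step, and we do not bound the discretization error of unadjusted noisy gradient descent.

---

# Supplementary Material

## A Preliminaries

### A.1 Cited Tools

*Polar coordinates* [10]. Let $n\ge r$ and $E\in G(D,r)$. A uniform subspace can be generated as the span of the vectors $\sqrt{1-s_j^2}\,u_j+s_jz_j$, $j\le r$. Here $(u_j)$ and $(z_j)$ are independent uniform orthonormal $r$-frames in $E$ and $E^\perp$. The unordered sines $s_j\in[0,1]$ are independent of the frames and have density proportional to
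$$\prod_js_j^{\,n-r}(1-s_j^2)^{-1/2}\prod_{j<l}|s_j^2-s_l^2|. \tag{A.1}$$

*Matrix Laplace bounds* [22, Theorem 3.6.1]. For independent random symmetric matrices $M_i$ and $s>0$,
$$\mathbb E\lambda_{\max}\Big(\sum_iM_i\Big)\le\frac1s\log\operatorname{tr}\exp\sum_i\log\mathbb Ee^{sM_i}, \tag{A.2}$$
$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_iM_i\Big)\le a\Big\}\le e^{sa}\operatorname{tr}\exp\sum_i\log\mathbb Ee^{-sM_i}. \tag{A.3}$$

*Bochner–Reilly inequality* [12]. Let $U$ be smooth on a smooth compact convex domain in Euclidean space. If $f$ is a Neumann eigenfunction of $-\Delta+\langle\nabla U,\nabla\,\cdot\,\rangle$ with eigenvalue $\lambda$, then
$$\lambda\int\|\nabla f\|^2e^{-U}\ge\int\big(\|\nabla^2f\|_F^2+\nabla^2U[\nabla f,\nabla f]\big)e^{-U}. \tag{A.4}$$

### A.2 A Concentration Lemma

**Lemma 1.** Let $n\ge r$, $0<t<1$ and $b\ge C_0D$, and let $U$ be continuous on $G(D,r)$. Use polar coordinates around $E$. Suppose that whenever the largest sine $s$ is at least $t$, replacing it by any $s'\le t/2$ lowers $U$ by at least $bs/t$. Then the law proportional to $e^{-U}dL$ gives mass at most $e^{-b/2}$ to $\{\operatorname{dist}(L,E)\ge t\}$.

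*Proof.* All constants here are absolute. Condition on the frames and on $s_2,\dots,s_r$. By (A.1), the density of $s_1$ is proportional to $e^{-U}|\pi(s)|(1-s^2)^{-1/2}$, where $\pi$ is a monic polynomial of degree $D-2$ with real roots.

For every real $z$, the average of $\log|s'-z|$ over $s'\in[0,t/2]$ is at least $\log(c(t+|z|))$. For $s\ge t$ we also have $|s-z|\le(s/t)(t+|z|)$. Multiplying over the roots and using Jensen's inequality gives
$$|\pi(s)|\le(Cs/t)^D\,\frac2t\int_0^{t/2}|\pi|.$$
Bound the normalizing constant below by the contribution of $[0,t/2]$. The conditional probability that $s_1$ is the largest sine and is at least $t$ is then at most
$$\int_t^1\frac2t\,e^{-(b-CD)s/t}(1-s^2)^{-1/2}ds\le Ce^{-(b-CD)}.$$
For the last inequality, split the integral at $s=1/2$ and use $2/t\le4s/t$ on the upper part. A union bound over the $r$ sines completes the proof. ∎

### A.3 Bingham Laws

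For symmetric $A$, let $\nu_A(dL)\propto e^{-\operatorname{tr}(AQ_L)}dL$. For any matrix $B$, put $X_B\phi(L)=\frac d{dt}\phi(e^{tB}L)|_{t=0}$. The Langevin generator of $\nu_A$ is
$$\mathcal L_A=\Delta+2X_A,\qquad \Delta=\sum_{a<b}X_{e_ae_b^\top-e_be_a^\top}^2,$$
where $(e_a)$ is any orthonormal basis of $\mathbb R^D$.

**Lemma 2.** For every symmetric $A$, $\operatorname{Var}_{\nu_A}f\le\frac14\int\|\nabla f\|^2d\nu_A$.

*Proof.* A *pencil* is a set $\ell=\{L:L_-\subset L\subset L_+\}$ with $\dim L_\pm=r\pm1$. Take an orthonormal basis $e,e'$ of $L_+\cap L_-^\perp$, and parametrize $\ell$ by $L_\theta=L_-\oplus\operatorname{span}(e\cos\theta+e'\sin\theta)$. For smooth $\phi$ with $\phi(L_\theta)=\sum_k\hat\phi_ke^{2ik\theta}$, set
$$\mathcal D_\ell(\phi)=\frac1{4\pi^2}\int_0^\pi\!\!\int_0^\pi\frac{(\phi(L_\theta)-\phi(L_{\theta'}))^2}{\sin^2(\theta-\theta')}\,d\theta\,d\theta'=\sum_k|k||\hat\phi_k|^2.$$
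An invertible matrix $g$ maps $\ell$ projectively onto the pencil $g\ell$, and projective maps preserve $d\theta\,d\theta'/\sin^2(\theta-\theta')$. Hence $\mathcal D_{g\ell}(\phi)=\mathcal D_\ell(\phi\circ g)$.

Let $\phi$ be nonconstant with $\mathcal L_A\phi=-\lambda\phi$. By compactness, choose $\ell$ to maximize $\mathcal D_\ell(\phi)$. The maximum is positive, because any two subspaces are joined by a chain of pencils. For every $B$, the function $t\mapsto\mathcal D_\ell(\phi\circ e^{tB})$ is maximal at $0$. In terms of the associated bilinear form, this gives
$$\mathcal D_\ell(\phi,X_B\phi)=0,\qquad-\mathcal D_\ell(\phi,X_B^2\phi)\ge\mathcal D_\ell(X_B\phi)\ge0 .$$
Write $\Delta$ in a basis containing $e$ and $e'$. One of its vector fields restricts to $\pm\partial_\theta$ on $\ell$, so
$$\lambda\mathcal D_\ell(\phi)=-\mathcal D_\ell(\phi,\mathcal L_A\phi)\ge\sum_k4|k|^3|\hat\phi_k|^2\ge4\mathcal D_\ell(\phi).$$
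Thus every nonzero eigenvalue is at least 4. ∎

The next lemma says that a Bingham subspace cannot fit a given point too closely.

**Lemma 3.** Let $A\succeq0$, $x\in\mathbb R^D$ and $\tau=x^\top(2A+DI)^{-1}x$. For all $s\ge0$,
$$\mathbb E_{\nu_A}e^{-s\|Q_Lx\|^2}\le(1+2s\tau)^{-n/2}.$$

*Proof.* Write $P=P_L$, $Q=Q_L$ and $\bar Q=\mathbb E_{\nu_A}Q$. Direct differentiation gives $\Delta P=2(DQ-nI)$ and $X_AP=QAP+PAQ$. The identity $\mathbb E_{\nu_A}\mathcal L_AP=0$ therefore reads
$$\bar QA+A\bar Q+D\bar Q=nI+2\,\mathbb E_{\nu_A}QAQ\succeq nI.$$
By invariance under sign changes, $\bar Q$ is diagonal in an eigenbasis of $A$. Hence $\bar Q\succeq n(2A+DI)^{-1}$. Applying this to $A+sxx^\top$ gives
$$-\frac d{ds}\log\mathbb E_{\nu_A}e^{-s\|Qx\|^2}\ge n\,x^\top(2A+DI+2sxx^\top)^{-1}x=\frac{n\tau}{1+2s\tau}.$$
Integrate in $s$. ∎

## B Supplemental Theory

In Sections B.2 and B.3, the constants $c,C$ do not depend on $C_1$, which is chosen last.

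### B.1 Proof of Theorem 1

We may assume $t<1$. Use polar coordinates around $L_\star$. Suppose that $s_1=s\ge t$ is the largest sine, and replace it by $s'\le t/2$.

An inlier satisfies $\|Q_Lx\|^2=\sum_js_j^2\langle x,u_j\rangle^2$, and its distance to $L$ is at most $s$ both before and after the change. The inlier energy therefore decreases by at least
$$\sum_{\mathcal X_{\rm in}}\frac{(s^2-s'^2)\langle x,u_1\rangle^2}{2s}\ge\frac38\mathcal Ps .$$

The change follows a geodesic of length at most $\arcsin s\le2s$ whose velocity has rank one. Along it, the outlier energy has derivative at most $\mathcal A$ in absolute value almost everywhere. So that energy changes by at most $2\mathcal As\le\mathcal Ps/4$. Lemma 1 applies with $U=\beta H$ and $b=\beta\mathcal Pt/8$. ∎

### B.2 Proof of Theorem 2

**Coordinates.** Identify $L_\star$ with $\mathbb R^r$ and $L_\star^\perp$ with $\mathbb R^n$. For $S\in\mathbb R^{n\times r}$ with $\|S\|<1$, let $L$ be the kernel of
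$$\Phi(S)=\big[-S,\ (I-SS^\top)^{1/2}\big].$$
The rows of $\Phi(S)$ are orthonormal, and the singular values of $S$ are the sines of the angles between $L$ and $L_\star$. Comparing (A.1) with the Jacobian of the singular value decomposition gives $dL\propto\det(I-S^\top S)^{-1/2}dS$. Thus $\mu_\beta$ has density proportional to $e^{-U}$, where $U=U_{\rm in}+J$ and
$$U_{\rm in}=\beta\sum_{\mathcal X_{\rm in}}\|Sx\|,\qquad J=\beta\sum_{\mathcal X_{\rm out}}\|\Phi(S)x\|+\tfrac12\log\det(I-S^\top S).$$

On $\{\|S\|\le1-\eta/32\}$, expand the square root in powers of $SS^\top$. Hölder's inequality for Schatten norms gives
$$\|\Phi'[\dot S]\|_*\le C\|\dot S\|_*,\qquad\|\Phi'[\dot S]\|_F\le C\|\dot S\|_F,\qquad\|\Phi''[\dot S,\dot S]\|_*\le C\|\dot S\|_F^2.$$
In the same way, the first two derivatives of the log-determinant are bounded by $C\|\dot S\|_*$ and $C\|\dot S\|_F^2$. The middle bound shows that Euclidean gradients are at most $C$ times Riemannian ones. It therefore suffices to prove a Euclidean Poincaré inequality.

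At $\Phi(S)$, the convex function $M\mapsto\sum_{\mathcal X_{\rm out}}\|Mx\|$ has the subgradient $\sum_{x\in\mathcal X_{\rm out}\setminus L}\Phi xx^\top/\|\Phi x\|$, whose operator norm is at most $\mathcal A$. Put $K=C(\beta\mathcal A+1)$. The subgradient inequality and Taylor's formula show that $J$ is $K$-Lipschitz for the nuclear norm and that $J+\frac K2\|S\|_F^2$ is convex.

Set
$$b=\beta\mathcal P,\qquad \rho=40n/b,\qquad k=\lceil8\log(2r)/\eta\rceil,\qquad \Psi(S)=\big(\operatorname{tr}(S^\top S)^k\big)^{1/2k}.$$
Let $\mathcal B=\{\Psi\le1-\eta/16\}$. This is a smooth convex domain. Since $r^{1/2k}\le e^{\eta/16}$, it contains $\{\|S\|\le1-\eta/8\}$. By (S), we have $K\le b/40$, $\rho\le1/2$ and $n\ge k(r+1)\ge2r$.

Now mollify $J$, and replace each $\|Sx\|$ in $U_{\rm in}$ by $(\|Sx\|^2+\epsilon_0^2)^{1/2}$ with $0<\epsilon_0\le\rho$. These approximations converge uniformly on $\mathcal B$, so a Poincaré inequality for them passes to the limit. We may thus assume that $U$ is smooth and that
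$$\|\nabla J\|\le K,\qquad\nabla^2J\succeq-K.$$
Below, integrals are over $\mathcal B$ against $e^{-U}dS$, and $\int_<$ denotes the part where $\Psi<\rho$. Let $f$ be a first nonconstant Neumann eigenfunction, and put $Z=\nabla f\in\mathbb R^{n\times r}$.

**Reducing to a small ball.** We have $\nabla\Psi=S(S^\top S)^{k-1}/\Psi^{2k-1}$, with $\|\nabla\Psi\|_F\le1$ and $\|\nabla\Psi\|_*\le r^{1/2k}\le2$. The matrix $S^\top\nabla\Psi$ is positive semidefinite with trace $\Psi$. Therefore
$$\langle\nabla U_{\rm in},\nabla\Psi\rangle\ge b\,\Psi/(\Psi^2+\rho^2)^{1/2}.$$

Write $t_l=\operatorname{tr}(S^\top S)^l$. Differentiating each factor and using Chebyshev's sum inequality gives
$$\operatorname{div}\big(S(S^\top S)^{k-1}\big)=(n+k-1)t_{k-1}+\sum_{l=1}^{k-1}t_lt_{k-1-l}\le\big(n+k(r+1)\big)t_{k-1}.$$
Since $t_{k-1}\le r^{1/k}\Psi^{2k-2}$, it follows that $\Delta\Psi\le4n/\Psi$.

The Lipschitz vector field $Y=\min(\Psi/\rho,1)\nabla\Psi$ thus has $\operatorname{div}Y\le5n/\rho=b/8$, and
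$$\langle\nabla U,Y\rangle-\operatorname{div}Y\ge\tfrac b2\mathbf 1_{\{\Psi\ge\rho\}}-\tfrac b4 .$$
It points outward on $\partial\mathcal B$. For smooth $g$, multiply by $g^2$ and integrate by parts to obtain
$$\frac b4\int g^2-\frac b2\int_<g^2\le2\int|g|\,\|\nabla g\|_F\le\frac b8\int g^2+\frac8b\int\|\nabla g\|_F^2.$$
Summing over the entries $g$ of $Z$ yields
$$\int\|Z\|_F^2\le4\int_<\|Z\|_F^2+\frac{64}{b^2}\int\|\nabla^2f\|_F^2. \tag{B.1}$$

**Controlling the flat directions.** Let $\Pi$ be the projector onto the range of $S$, and put $Z^\perp=(I-\Pi)Z$. Each $Z^\perp x$ is orthogonal to $Sx$. Hence, on $\{\Psi<\rho\}$,
$$\nabla^2U_{\rm in}[Z,Z]\ge\frac\beta{\sqrt2\rho}\sum_{\mathcal X_{\rm in}}\|Z^\perp x\|^2\ge\frac b{\sqrt2\rho}\|Z^\perp\|_F^2. \tag{B.2}$$
We claim that
$$\int_<\|Z\|_F^2\le32\int_<\|Z^\perp\|_F^2+\frac{8\rho^2}n\int_<\|\nabla^2f\|_F^2. \tag{B.3}$$

The functions $U_{\rm in}$ and $\Psi$ and the measure $dS$ are invariant under $S\mapsto OS$ for $O\in O(n)$. It is therefore enough to prove (B.3) on each orbit $S=OS_0$, for the measure $e^{-J(OS_0)}dO$. We may assume that $S_0$ has range $\operatorname{span}(e_1,\dots,e_r)$.

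Let $o_1,\dots,o_n$ be the columns of $O$. For $j\le r<a$, let $\partial_{ja}$ be the rotation field with $\partial_{ja}o_j=o_a$ and $\partial_{ja}o_a=-o_j$. It preserves Haar measure, and $\partial_{ja}S=o_ao_j^\top S$. With $\psi_{ja}=o_j^\top ZZ^\top o_a$, integration by parts on the orbit gives
$$\sum_{j,a}\int\partial_{ja}\psi_{ja}=\sum_{j,a}\int\psi_{ja}\,\partial_{ja}J. \tag{B.4}$$
Three kinds of terms appear.

- Differentiating $o_j$ and $o_a$ on the left gives
$$\sum_{j,a}\big(\|Z^\top o_a\|^2-\|Z^\top o_j\|^2\big)=n\|Z^\perp\|_F^2-(n-r)\|Z\|_F^2.$$
- By Cauchy–Schwarz, differentiating $Z$ on the left gives a sum of absolute value at most
$$\Big(\sum_{j,a}\|\partial_{ja}Z\|_F^2\Big)^{1/2}\Big(\sum_{j,a}\big(\|Z^\top o_a\|^2+\|Z^\top o_j\|^2\big)\Big)^{1/2}\le\rho\sqrt n\,\|\nabla^2f\|_F\|Z\|_F.$$
- The integrand on the right is $\langle\nabla J,Z^\perp Z^\top S\rangle$. Its absolute value is at most $K\rho\|Z^\perp\|_F\|Z\|_F$.

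Use $K\rho\le n$, $n-r\ge n/2$ and $\|Z^\perp\|_F\le\|Z\|_F$. In $L^2$ norms on the orbit, (B.4) gives
$$\tfrac n2\|Z\|_{L^2}\le2n\|Z^\perp\|_{L^2}+\rho\sqrt n\,\|\nabla^2f\|_{L^2}.$$
Squaring proves (B.3).

**Concluding.** Combine (B.1)–(B.3) with the convexity of $U_{\rm in}$ to get
$$\int\|Z\|_F^2\le\frac{Cn}{b^2}\int\big(\|\nabla^2f\|_F^2+\nabla^2U_{\rm in}[Z,Z]\big).$$
By (A.4), the eigenvalue of $f$ is at least $b^2/(Cn)-K$. Since $K\le b$ and $b\ge C_1n$, this is at least $b^2/(2Cn)$. ∎

### B.3 Proof of Theorem 3

**Random weights.** For $q\ge0$,
$$e^{-\beta\sqrt q}=\int_0^\infty e^{-wq}\,\frac\beta{2\sqrt\pi}\,w^{-3/2}e^{-\beta^2/(4w)}\,dw .$$
Write $d_i=\|Q_Lx_i\|$, which is positive almost surely. Applying the identity to each $q=d_i^2$ gives a joint law of $L$ and $w\in(0,\infty)^N$ with these properties.

- The marginal law of $L$ is $\mu_\beta$.
- Given $w$, the law of $L$ is $\nu_{A(w)}$, where $A(w)=\sum_iw_ix_ix_i^\top$.
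- Given $L$, the $w_i$ are independent, with mean $\beta/(2d_i)$ and
$$\log\mathbb E[e^{sw_i}\mid L]=\beta\big(d_i-(d_i^2-s)^{1/2}\big)\qquad\text{for }s\le d_i^2. \tag{B.5}$$

Let $w'$ be a conditionally independent copy of $w$ given $L$. Put $\delta=\eta/100$ and
$$\lambda(w)=\|Q_\star A(w)Q_\star\|,\qquad R(w)=\Big(\frac{2\lambda(w)+D}n\Big)^{1/2},\qquad R_0=\frac{\beta\mathcal A_\star}n.$$
Note that $R$ depends only on the weights of the outliers.

**The outlier weights drift downward.** We show that
$$\mathbb E[R(w')^2\mid w]\le2+\delta R(w)^2+(1+3\delta)R_0R(w). \tag{B.6}$$
Fix $w$, and abbreviate $R=R(w)$ and $A=A(w)$. For each outlier, put $y_i=Q_\star x_i$ and $\xi_i=\|y_i\|/(Rd_i)$. Let $\tau_i$ be as in Lemma 3. By Cauchy–Schwarz,
$$\|y_i\|^4=\langle x_i,y_i\rangle^2\le\tau_i\,y_i^\top(2A+DI)y_i\le\tau_i\,nR^2\|y_i\|^2.$$
Thus $\xi_i^2\le n\tau_i/d_i^2$.

Integrating Lemma 3 over $s$ gives $\mathbb E[\xi_i^2\mid w]\le n/(n-2)$. With $\kappa=(1+\delta)^{-2}$, the Chernoff bound gives $\mathbb P(\xi_i>1+\delta\mid w)\le(\kappa e^{1-\kappa})^{n/2}$. By Cauchy–Schwarz, and since $n$ is large,
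$$\mathbb E[\xi_i\mathbf 1_{\{\xi_i>1+\delta\}}\mid w]\le\delta/n. \tag{B.7}$$

Split $Q_\star A(w')Q_\star=\sum_iw_i'y_iy_i^\top$ according to whether $\xi_i>1+\delta$. Bound the norm of the part with $\xi_i>1+\delta$ by its trace. Since $\sum_i\|y_i\|\le n\mathcal A_\star$, (B.7) bounds its conditional expectation by
$$\frac{\beta R}2\sum_i\|y_i\|\,\frac\delta n\le\frac\delta2\,\beta R\mathcal A_\star .$$

For the other part, condition on $L$ as well, and take $s=\delta/(4R^2)$. Then $s\|y_i\|^2\le\delta d_i^2$, and (B.5) gives
$$\log\mathbb E\big[e^{sw_i'y_iy_i^\top}\mid L\big]=\frac{\beta s\,y_iy_i^\top}{d_i+(d_i^2-s\|y_i\|^2)^{1/2}}\preceq\frac{1+\delta}{2-\delta}\,\beta sR\,\frac{y_iy_i^\top}{\|y_i\|}.$$
By (A.2) on $L_\star^\perp$, the expected norm of this part is at most
$$\frac{4R^2\log n}\delta+\frac{1+\delta}{2-\delta}\,\beta R\mathcal A_\star .$$
Add the two estimates. Since $D\le2n$ and $8\log n\le\delta^2n$, we obtain (B.6).

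**From drift to a functional inequality.** Let $R_1=\max\{(1+10\delta)R_0,\sqrt{2/\delta}\}$. The right side of (B.6) is at most $(1-\delta)\max(R,R_1)^2$. For $W=R^2+R_1^2$, it follows that
$$1-\frac{\mathbb E[W(w')\mid w]}{W(w)}\ge\frac\delta2\mathbf 1_{\{R>R_1\}}-\mathbf 1_{\{R\le R_1\}}. \tag{B.8}$$

Let $f$ be Lipschitz on $G(D,r)$. Put $g(w)=\mathbb E[f(L)\mid w]$ and $\mathcal V=\mathbb E(f(L)-g(w))^2$. By Lemma 2,
$$\mathcal V\le\tfrac14\int\|\nabla f\|^2d\mu_\beta. \tag{B.9}$$
The pair $(w,w')$ is exchangeable, so the AM–GM inequality gives $\mathbb Eg(w)g(w')\le\mathbb E[g(w)^2W(w')/W(w)]$. Hence
$$\mathbb E\Big[g(w)^2\Big(1-\frac{W(w')}{W(w)}\Big)\Big]\le\mathbb Eg(w)^2-\mathbb Eg(w)g(w')=\mathbb E\operatorname{Var}(g(w)\mid L)\le\mathcal V.$$
Combine this with (B.8), with $\mathbb Ef^2=\mathbb Eg^2+\mathcal V$, and with $g^2\le\mathbb E[f^2\mid w]$. The result is
$$\mathbb Ef^2\le C\,\mathbb E[f^2\mathbf 1_{\{R\le R_1\}}]+C\mathcal V. \tag{B.10}$$

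**The inlier weights are large.** Put $a=(1-\delta)\beta\mathcal P/2$, and let $\mathcal I$ be the event that $\sum_{\mathcal X_{\rm in}}w_ix_ix_i^\top\succeq aP_\star$. Since $d_i\le1$,
$$(d_i^2+\delta)^{1/2}-d_i\ge\sqrt{1+\delta}-1\ge\delta/2-\delta^2/8.$$
Apply (A.3) on $L_\star$ with $s=\delta$, and use (B.5). For almost every $L$,
$$\mathbb P(\mathcal I^c\mid L)\le re^{-3\delta^2\beta\mathcal P/8}\le\tfrac12 .$$
Call $w$ *good* if $\mathcal I$ holds and $R\le R_1$. These two events are independent given $L$, so
$$\mathbb E[f^2\mathbf 1_{\{R\le R_1\}}]\le2\,\mathbb E[f^2\mathbf 1_{\{w\text{ good}\}}]. \tag{B.11}$$

**Good weights lead to $\mathcal B$.** This is the only step that uses the threshold. Observe that $nR_0^2=\beta\mathcal P\cdot\beta/\beta_\star$. For good $w$, therefore,
$$\lambda(w)\le\frac{nR_1^2}2\le\max\Big\{(1+10\delta)^2(1-\eta)\frac{\beta\mathcal P}2,\ \frac n\delta\Big\}\le(1-\eta/2)a .$$
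Thus $A=A(w)$ satisfies $\lambda_r(A)\ge a$ and $\lambda_{r+1}(A)\le(1-\eta/2)a$. Let $E$ be its leading $r$-dimensional eigenspace. Every unit vector $z\perp E$ satisfies $a\|P_\star z\|^2\le z^\top Az\le(1-\eta/2)a$. Hence $\operatorname{dist}(E,L_\star)\le1-\eta/4$.

In polar coordinates around $E$,
$$\operatorname{tr}(AQ_L)=\text{const}+\sum_js_j^2\,(u_j^\top Au_j-z_j^\top Az_j),$$
and each coefficient is at least $\eta a/2$. By (S), Lemma 1 applies with $t=\eta/8$ and $b=3\eta at^2/8$. So, with $\nu_A$-probability at least $1/2$, we have $\operatorname{dist}(L,E)<\eta/8$ and hence $L\in\mathcal B$.

Using $g^2\le2f^2+2(f-g)^2$ on $\mathcal B$, we obtain for good $w$ that
$$\mathbb E[f^2\mid w]\le4\,\mathbb E[f^2\mathbf 1_{\mathcal B}\mid w]+5\operatorname{Var}(f\mid w).$$
Together with (B.9)–(B.11), this gives
$$\int f^2d\mu_\beta\le C\int_{\mathcal B}f^2d\mu_\beta+C\int\|\nabla f\|^2d\mu_\beta .$$
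Subtract from $f$ its mean on $\mathcal B$, and apply Theorem 2. Since $D/(\beta\mathcal P)^2\le1$, we conclude that $\operatorname{Var}_{\mu_\beta}f\le C\int\|\nabla f\|^2d\mu_\beta$. ∎

### B.4 Proof of Theorem 4

Put $\alpha=m/p$ and $\Lambda=\beta m^2/p\ge(1+\eta)n$.

**Rank one.** Take $p$ inliers at $e_1$ and $m$ outliers at $e_2$ in $\mathbb R^{n+1}$. Represent $L$ by a unit vector $v=(t,\sqrt{1-t^2}\,\omega)$ with $\omega\in S^{n-1}$, and set $s=(1-\omega_1^2)^{1/2}$. Then
$$H=p\sqrt{1-t^2}+ms+m\,\Gamma(s,t),\qquad\Gamma(s,t)=\sqrt{s^2+t^2(1-s^2)}-s.$$
The function $\Gamma$ decreases in $s$, and $t^2(1-s^2)/(2s+|t|)\le\Gamma\le|t|$.

Let $\mathbb P_0$ be the law on $[0,1]$ with density proportional to $s^{n-2}(1-s^2)^{-1/2}e^{-\beta ms}$. Rescale $\mu_\beta$ so that the marginal density of $t$ equals 1 at $t=0$. That density is then
$$\pi(t)=(1-t^2)^{(n-2)/2}\,e^{\beta p(1-\sqrt{1-t^2})}\;\mathbb E_0\,e^{-\beta m\Gamma(s,t)}.$$

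Let $\bar s=\alpha/(1+\eta/2)\le1/4$, so that $\beta m\bar s=\Lambda/(1+\eta/2)\ge(1+\eta/3)n$. On $[0,1/2]$, the factor $(1-s^2)^{-1/2}$ lies between 1 and 2. Also $\mathbb P_0[1/2,1]\le C\,\mathbb P_0[1/4,1/2]$, because $s^{n-2}e^{-\beta ms}$ decreases on $[\bar s,1]$. Comparing $\beta ms$ with a Gamma variable of shape $n-1$ therefore gives
$$\mathbb P_0(s>\bar s)\le Ce^{-c_1\Lambda}$$
for some $c_1=c_1(\eta)>0$.

Set $t_0=\kappa\alpha$, where $\kappa=\kappa(\eta)$ is small and $8\kappa^2\le c_1$. Suppose $t_0\le|t|\le2t_0$. Then $\kappa^2\Lambda\le\beta pt^2\le4\kappa^2\Lambda$. Since $\kappa$ and $\alpha$ are small,
$$\beta m\Gamma(\bar s,t)\ge(1+\eta/3)\frac{\beta pt^2}2,\qquad1-\sqrt{1-t^2}\le(1+\eta/6)\frac{t^2}2.$$
Splitting $\mathbb E_0$ at $\bar s$, we find on this interval that
$$\pi(t)\le e^{-\eta\kappa^2\Lambda/12}+Ce^{(4\kappa^2-c_1)\Lambda}\le Ce^{-c\Lambda}.$$

The set $\mathcal T=\{|t|\le1/(\beta m),\ s\le\bar s\}$ lies in $\{|t|\le t_0\}$, because $1/(\beta m)=\alpha/\Lambda$. Since $\Gamma\le|t|$ and $\beta m\ge n$, its mass is at least $c/(\beta m)$. Exchanging $v_1$ and $v_2$ maps $\mathcal T$ into $\{|t|\ge1/2\}$ and lowers $H$. So that set also has mass at least $c/(\beta m)$.

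Choose a smooth $\chi$ equal to 1 on $[0,t_0]$ and to 0 on $[2t_0,1]$, with $|\chi'|\le2/t_0$. Let $f(L)=\chi(\|P_Le_1\|)$. For every constant $z$, the integral of $(f-z)^2$ in the rescaled measure is at least $c/(\beta m)$. Moreover $\|\nabla f\|\le|\chi'(\|P_Le_1\|)|$. Therefore
$$\operatorname{gap}(\mu_\beta)\le\frac{\int\chi'(\|P_Le_1\|)^2d\mu_\beta}{\operatorname{Var}_{\mu_\beta}f}\le\frac{C\beta m}{t_0}e^{-c\Lambda}\le\frac{C\Lambda}{\alpha^2}e^{-c\Lambda}. \tag{B.12}$$
Decreasing $c$ absorbs the factor $\Lambda$.

**General rank.** Work in $\mathbb R^{n+r}$, and add $M\ge p$ inliers at each of $e_{n+2},\dots,e_{n+r}$. The statistics remain $\mathcal P=p$ and $\mathcal A_\star=\mathcal A=m$.

The Gibbs measure of the added points alone is invariant under $O(n+1)$. As $M\to\infty$, it therefore converges weakly to the uniform measure on the subspaces that contain those points. Multiplying by the remaining continuous Gibbs factor shows that $\mu_\beta$ converges weakly to the rank-one measure above. The first inequality in (B.12) holds in every rank, and its integrands are continuous. Hence (B.12) holds for large $M$, with $C$ doubled. ∎

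### B.5 Proof of Theorem 5

Write $\mu_j=\mu_{\beta_j}$ and $\operatorname{osc}f=\sup f-\inf f$. For Lipschitz $f$, we have
$$\operatorname{Var}_{\mu_j}f\le C\int\|\nabla f\|^2d\mu_j+\varepsilon_j(\operatorname{osc}f)^2. \tag{B.13}$$
For $j=0$, this holds with $\varepsilon_0=0$ by Theorem 3. For $j\ge1$, it holds with $\varepsilon_j=\mu_j(\mathcal B^c)\le e^{-\beta_j\mathcal P/32}$ by Theorems 1 and 2.

**Comparing with the discrete chain.** The proposal kernel commutes with orthogonal maps, and any two subspaces are exchanged by such a map. The proposal is therefore reversible for $dL$. Thus the level-$j$ kernel $M_j$ is $\mu_j$-reversible, and it is positive semidefinite because it is lazy.

Since $Q_{L'}V=-hQ_{L'}B$, we have $\operatorname{dist}(L,L')\le h$, and so $|H(L')-H(L)|\le Nh$. Every proposal is thus accepted with probability at least $1/(2e)$.

For bounded measurable $f$, let $\bar f(L)=\mathbb Ef(L')$ be its average over the proposal. The density of $B$ has Fisher information $2(Dr+4)$ in each unit direction. Differentiating this density and applying Cauchy–Schwarz gives
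$$\|\nabla\bar f(L)\|^2\le\frac{2(Dr+4)}{h^2}\,\mathbb E\big(f(L')-f(L)\big)^2 .$$
Also $(f(L)-\bar f(L))^2\le\mathbb E(f(L')-f(L))^2$. Apply (B.13) to $\bar f$. With $T_0=CDr(\beta N)^2$, we get
$$\operatorname{Var}_{\mu_j}f\le T_0\langle f,(I-M_j)f\rangle_{\mu_j}+2\varepsilon_j(\operatorname{osc}f)^2.$$
One application of $M_j$ lowers the variance by at least $\langle f,(I-M_j)f\rangle_{\mu_j}$ and does not increase the oscillation. Iterating,
$$\operatorname{Var}_{\mu_j}(M_j^Tf)\le\big(e^{-T/T_0}+2\varepsilon_j\big)(\operatorname{osc}f)^2. \tag{B.14}$$

**Summing the errors.** Since $0\le H\le N$, the uniform law has density at most $e^{\beta N}$ with respect to $\mu_0$, and $d\mu_{j-1}/d\mu_j\le e$. Apply (B.14) to these densities. Markov kernels contract total variation, so the errors of the levels add. The total is at most
$$e^{\beta N-T/(2T_0)}+C\sum_{j\ge1}\big(e^{-T/(2T_0)}+e^{-\beta_j\mathcal P/64}\big).$$
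The sum has at most $\beta N+1$ terms, and it is empty if $\beta=\beta_0$. For the stated $T$, the terms involving $T$ contribute at most $\zeta$. The others are bounded by a geometric series whose sum is at most $C(N/\mathcal P)e^{-\beta_0\mathcal P/64}$. ∎
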